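# Two Unimodal Heads Suffice for Partial Information Decomposition: Additive Approximation for Two Discrete Modalities in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial information decomposition (PID) splits the information that two modalities carry about a label into redundancy, uniqueness and synergy. It is now used to steer multi-modal training. For discrete modalities with $n_1$ and $n_2$ values and $K$ classes, the decomposition of Bertschinger et al. is a convex program in $n_1n_2K$ variables. We show that it can be approximated in far fewer operations than it has variables. Let $N=n_1n_2+(n_1+n_2)K$. Our randomized solver returns the optimal value to additive error $\varepsilon$, together with an $\varepsilon$-supergradient, in $\tilde O(N/\varepsilon^2)$ real arithmetic operations. This is nearly linear in the size of the input tables when $K\ge\min(n_1,n_2)$. The solver trains two unimodal heads on unpaired samples and never forms a coupling. We also prove three lower bounds. Under the Orthogonal Vectors Conjecture, the exponent of $N$ is optimal among solvers that return a supergradient and depend polynomially on $1/\varepsilon$. For a family of inputs with $n_1=n_2=K$, and $\varepsilon$ not exponentially small, finding an $\varepsilon$-supergradient from samples requires $\tilde\Omega(N/\varepsilon^2)$ samples. Finally, nearly quadratic time with polylogarithmic dependence on $1/\varepsilon$ would give nearly quadratic triangle detection.

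## 1 Introduction

Jointly trained multi-modal networks often learn one modality at the expense of another, a phenomenon known as *modality competition* [2]. Tang et al. [1] address it before fusion begins. In Stage I they train the encoders separately and repeatedly measure the PID [3, 4] of the quantized features. The measurements determine which encoder to train and when to begin joint training, which is Stage II.

This strategy needs a PID solver that is fast and accurate. To serve as a training signal, the solver must also supply derivatives. The obstacle is the size of the optimization problem. The input consists of two tables, $p(x_1,y)$ and $p(x_2,y)$, but the unknown is a three-way table $q(x_1,x_2,y)$. If every alphabet has size $n$, the input is quadratic and the unknown is cubic. Cone programming [7], alternating minimization [6] and the FastPID solver of [1] all optimize over this cubic object. FastPID is fast in the reported experiments, but it has no error guarantee. In one ablation of [1], its error grows from $7.5\times10^{-3}$ after 50 iterations to $7.1\times10^{-2}$ after 2000.

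This leaves a basic question: **what does it cost to compute a PID and its derivative with a guarantee, and is the three-way table necessary?** We answer it for additive approximation with two discrete modalities. Throughout,
$$N=n_1n_2+(n_1+n_2)K,$$
and $\tilde O,\tilde\Omega$ hide logarithmic factors.

First, we put the dual problem in a normal form whose variables are two *unimodal heads*. Each head assigns a sub-probability vector over the classes to each value of its modality. Second, we train the heads by a rule that usually changes only two entries of each head per round. A head raises its score on a labeled sample of its own modality and lowers its score on a label proposed by the other head. Third, we encode the search for a positive inner product as a PID problem, which gives lower bounds on running time.

Our contributions are as follows.

- **A nearly quadratic solver.** We compute the optimal value to error $\varepsilon$, and an $\varepsilon$-supergradient, with high probability in $\tilde O(N/\varepsilon^2)$ operations (Theorem 5.1). This gives redundancy and both unique informations. Synergy takes one further pass over the joint distribution. No sparsity, conditioning or positivity assumption is needed.
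- **Optimality in the problem size.** Under the Orthogonal Vectors Conjecture, no solver produces the same output in time $N^{1-\gamma}\mathrm{poly}(1/\varepsilon)$ with $\gamma>0$. This holds for every fixed polynomial relation among $n_1,n_2,K$ (Theorem 6.2).
- **Limits on accuracy.** For finding a supergradient from samples, $N/\varepsilon^2$ is optimal up to logarithms when $n_1=n_2=K=2^k-1$ and $\varepsilon$ is small but not exponentially small (Theorem 6.3). With full access to the tables, computing the value to high precision is at least as hard as triangle detection (Theorem 6.4).
- **An initial state for fusion.** On fixed discrete features, the sum of the returned logits has worst-case cross-entropy within $\varepsilon$ of the best that the two unimodal tables can guarantee (Corollary 5.2).

## 2 Related Work and Background

### 2.1 Solvers for Partial Information Decomposition

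Banerjee, Rauh and Montúfar [6] give a convergent alternating minimization method whose scaling sweeps cost order $n_1n_2K$ each. Makkeh, Theis and Vicente [7] formulate an exponential cone program of that size and prove strong duality. Makkeh and Theis [8] derive supergradients with respect to the input distribution. Our Lemma 3.2 is a reduced form of this known duality.

Liang et al. [5] apply convex and neural PID estimators to multi-modal learning. FastPID [1] starts from the conditionally independent coupling and refines it with Adam and Sinkhorn projections. Gaussian systems have a closed form [9], which does not apply to general discrete tables.

### 2.2 Sampling Algorithms and Fine-Grained Hardness

Our solver belongs to the family of sampled primal-dual methods developed by Grigoriadis and Khachiyan [10] and by Clarkson, Hazan and Woodruff [11]. It uses three further classical ideas:

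- Entries of a nonnegative matrix product can be sampled without computing the product, as shown by Cohen and Lewis [12].
- The rescaling in Lemma 3.3 is the argument behind Lozanovskii's factorization [13] and entropy splitting for antiblocking corners [14].
- Additive increase with multiplicative decrease is familiar from congestion control [15].

What is new is the use of this rescaling to make the PID dual accessible to sampling, the resulting algorithm and its analysis, and the lower bounds. The closest hardness result that we know is due to Rohatgi [16], who studies approximate Earth Mover Distance when a matching must be returned. Our output requirement is a dual solution.

### 2.3 Background: Partial Information Decomposition

Let $X_r\in[n_r]$ for $r=1,2$, and let $Y\in[K]$. Write $p_r(x,y)=\Pr(X_r=x,Y=y)$. A pair $p=(p_1,p_2)$ of probability tables is *admissible* if both have the same label marginal. Let $\Delta_p$ be the set of joint distributions with these two marginals, and define
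$$H^*=H^*(p)=\max_{q\in\Delta_p}H_q(Y\mid X_1,X_2).$$
The decomposition of [4] is
$$
\begin{aligned}
U_1&=H(Y\mid X_2)-H^*, & U_2&=H(Y\mid X_1)-H^*,\\
R&=I(Y;X_1)-U_1, & S&=H^*-H(Y\mid X_1,X_2).
\end{aligned}\tag{1}
$$
An error of $\varepsilon$ in $H^*$ gives the same error in each term. Only $S$ involves the true joint distribution, through an entropy that is a sum over its support.

Logarithms are natural, and logarithms of matrices are entrywise. We use a random-access model that charges one unit for a real arithmetic operation, a comparison, an exponential, a logarithm or a uniform random number.

## 3 Theoretical Framework

This section defines the output of a solver (Section 3.1) and reduces the problem to a search over two unimodal heads (Section 3.2). All proofs are in the appendices.

### 3.1 Formalizing a Differentiable Solver

The function $H^*$ is concave but need not be differentiable, so we use the standard notion of an approximate supergradient. For logit tables $u=(u_1,u_2)$ with $u_r\in\mathbb R^{n_r\times K}$, write $\langle p,u\rangle=\langle p_1,u_1\rangle+\langle p_2,u_2\rangle$.

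**Definition 3.1 (Approximate Solution).** We call $-u$ an *$\varepsilon$-supergradient* at $p$ if
$$H^*(p')\le H^*(p)-\langle p'-p,u\rangle+\varepsilon\qquad\text{for all admissible }p'.$$
An *$\varepsilon$-solution* consists of such a $u$, written out explicitly, and a number $\widehat H$ with $|\widehat H-H^*(p)|\le\varepsilon$.

Define
$$F(u)=\max_{i,j}\log\sum_y e^{u_1(i,y)+u_2(j,y)},\qquad D(u)=F(u)-\langle p,u\rangle .$$
Adding a constant to all entries of $u_1$ leaves $D$ unchanged.

**Lemma 3.2 (Duality; cf. [7, 8]).** *We have $H^*=\inf_uD(u)$. Moreover, $-u$ is an $\varepsilon$-supergradient if and only if $D(u)\le H^*+\varepsilon$.*

### 3.2 From Logits to Unimodal Heads

For positive matrices $A\in\mathbb R^{n_1\times K}$ and $B\in\mathbb R^{n_2\times K}$, define the *overlap* and the *loss* by
$$Z_{ij}(A,B)=K\sum_yA_{iy}B_{jy},\qquad \ell(A,B)=-\langle p_1,\log A\rangle-\langle p_2,\log B\rangle-\log K .$$

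**Lemma 3.3 (Normal Form).** *Let $0<\eta\le1/40$. For every $u$ there are matrices $A,B$, depending only on $u$ and $\eta$, such that:*

1. *every entry is at least $\eta/K$ and every row sum is at most $1$;*
2. *$Z_{ij}(A,B)\le1$ for all $i,j$;*
3. *$\ell(A,B)\le D(u)+3\eta$ for every admissible $p$.*

**Remark 3.4.** PID therefore amounts to minimizing two unimodal cross-entropies subject to a bound on the overlap of the predictions. The label prior need not be uniform. When it is uniform and $A,B$ are the Bayes posteriors, $A_{iy}B_{jy}$ is proportional to the posterior of FastPID's initial coupling. In the dual, this product form loses nothing once the two factors are allowed to vary.

## 4 Methods

### 4.1 Overview and Motivation

Attach a multiplier $W_{ij}$ to each overlap constraint. The derivative of $\sum_{i,j}W_{ij}Z_{ij}$ with respect to $\log A_{iy}$ is
$$KA_{iy}\sum_jW_{ij}B_{jy}.$$
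Computing all these derivatives requires a matrix product, and so does checking all the constraints.

The normal form lets us avoid the first product. If $W$ is a probability table and the rows of $B$ have bounded sums, we can select the entry $(i,y)$ with probability proportional to $\sum_jW_{ij}B_{jy}$. We draw $(i,j)$ from $W$ and then draw $y$ from row $j$ of $B$. The remaining factor $KA_{iy}$ can be of order $K$, which would be a large gradient for a logit. We absorb it by decreasing $A_{iy}$ by a fixed *fraction*.

We avoid the second product by sampling pairs in proportion to their overlap and increasing their multipliers.

### 4.2 The Complete Algorithm

**Algorithm 1 (Mutual Inhibition).**

*Input:* independent samples from $p_1$ and $p_2$, and $\eta\in(0,1/40]$.

*Initialize:* $A_{iy}=B_{jy}=1/K$, $w_{ij}=1$, and $T=\lceil 2N\eta^{-2}\log(N/\eta)\rceil$.

For $t=1,\dots,T$, let $A^t,B^t,w^t$ be the state at the start of the round. Put $W^t=w^t/\sum_{i,j}w^t_{ij}$ and $Z^t=Z(A^t,B^t)$, and perform the following steps with fresh randomness.

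1. **Propose.** Draw $(i,j)\sim W^t$. Let $\hat y_1=y$ with probability $B^t_{jy}/2$, and let $\hat y_2=y$ with probability $A^t_{iy}/2$. Each label is undefined with the remaining probability.
2. **Inhibit.** Multiply each of $A_{i\hat y_1}$ and $B_{j\hat y_2}$ by $1-2\eta$, if its label is defined.
3. **Excite.** Draw $(x_r,y_r)\sim p_r$ for $r=1,2$. Add $\eta/K$ to $A_{x_1y_1}$ and to $B_{x_2y_2}$.
4. **Normalize.** If an excited row has sum greater than $2$, divide it by its sum.
5. **Reweight.** For all pairs, draw independent counts $h_{i'j'}\sim\mathrm{Poisson}(Z^t_{i'j'}/N)$ and multiply $w_{i'j'}$ by $(1+\eta)^{h_{i'j'}}$.

*Return:* $\bar u_1=\frac1T\sum_t\log A^t$ and $\bar u_2=\frac1T\sum_t\log B^t$.

Every row sum is at most $2$ at the start of a round, so Step 1 is well defined. The matrix $Z^t$ is never computed, and Step 5 generates only the nonzero counts (Appendix B.4).

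**Theorem 4.1 (Convergence from Unpaired Samples).** *For every admissible $p$, Algorithm 1 satisfies*
$$\mathbb E\,D(\bar u)\le H^*+24\eta .$$
*It uses $T$ samples of each modality, $O(N)$ memory and $O(T\log N)$ expected operations.*

## 5 Main Results

### 5.1 Nearly Quadratic Partial Information Decomposition

Sampling also allows us to evaluate $D(\bar u)$, which gives the main theorem.

**Theorem 5.1 (Nearly Quadratic PID).** *Given admissible tables $p_1,p_2$ and $\varepsilon,\delta\in(0,1)$, one can compute an $\varepsilon$-solution with probability at least $1-\delta$ using*
$$O\!\left(\frac{n_1n_2+(n_1+n_2)K}{\varepsilon^2}\,\log^3\frac N{\varepsilon\delta}\right)$$
*operations and $O(N)$ memory. This determines $R,U_1,U_2$ to additive error $\varepsilon$. Given $H(Y\mid X_1,X_2)$, it also determines $S$ to that error.*

### 5.2 Comparison with the State of the Art

The table compares the solvers for $n_1=n_2=K=n$.

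| Solver | Cost | Guarantee |
|---|---|---|
| Cone programming [7] | program with $\Theta(n^3)$ variables | duality gap |
| Alternating minimization [6] | $\Theta(n^3)$ per sweep | convergence |
| FastPID [1] | $\Theta(n^3)$ per sweep | none proved |
| Theorem 5.1 | $\tilde O(n^2/\varepsilon^2)$ in total | error $\varepsilon$, with high probability |

Scaling sweeps can be arranged as matrix products and accelerated by fast matrix multiplication. Theorem 5.1 reaches exponent $2$ without multiplying matrices.

### 5.3 An Initial State for Stage II

For a predictor $f(y\mid x_1,x_2)$, let $\mathcal L_q(f)$ be its cross-entropy under $q$. The next statement is an instance of the duality between maximum entropy and robust prediction [17]. Our solver makes it efficient.

**Corollary 5.2 (Minimax Initial State).** *Let $u$ come from an $\varepsilon$-solution, and set $f_0(\cdot\mid i,j)=\mathrm{softmax}(u_1(i,\cdot)+u_2(j,\cdot))$. Then*
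$$\max_{q\in\Delta_p}\mathcal L_q(f_0)\le H(Y)-(R+U_1+U_2)+\varepsilon\le\inf_f\max_{q\in\Delta_p}\mathcal L_q(f)+\varepsilon .$$
*For every $q\in\Delta_p$, any $f$ with $\mathcal L_q(f)\le\mathcal L_q(f_0)$ beats every predictor that ignores modality $r$ by at least $U_r-\varepsilon$.*

Thus, if $U_1,U_2>\varepsilon$, training on these fixed features cannot collapse onto one modality without raising the population loss above its initial value.

## 6 Analysis of Optimality

### 6.1 Encoding Inner Products

Let $\xi_1,\dots,\xi_{m_1}$ and $\zeta_1,\dots,\zeta_{m_2}$ be integer vectors in $[-G,G]^d$, where $G\ge1$. Call $(i,j)$ *positive* if $\langle\xi_i,\zeta_j\rangle>0$. Put
$$K=2d,\qquad \kappa=\frac1{4G^2d},\qquad\theta=\frac{\kappa^2}{512K^2}.$$

**Lemma 6.1 (A Supergradient Locates the Positive Pairs).** *In $O((m_1+m_2)d)$ operations one can construct a number $h_0$ and admissible tables with $n_r=m_r+1$ that have the following properties.*

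1. *If there is no positive pair, then $H^*=h_0$.*
2. *Let $0\le\tau\le\theta/3$. From any $u$ with $D(u)\le h_0+\tau$, one can compute in $O((m_1+m_2)d)$ operations sets $V_r\subseteq[m_r]$ with $|V_r|\le3\tau m_r/\theta$, such that every positive pair has $i\in V_1$ or $j\in V_2$.*

A single positive pair may barely change the value. The second property shows that it still cannot hide from an approximate supergradient.

### 6.2 Dependence on the Alphabet Sizes

The Orthogonal Vectors problem asks whether two lists of $m$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The Orthogonal Vectors Conjecture (OVC) states that, for $d=\lceil\log^2m\rceil$, no bounded-error algorithm solves it in time $O(m^{2-\gamma})$ for any $\gamma>0$. It follows from the randomized Strong Exponential Time Hypothesis [18]. We take the conjecture in the cost model of the solver.

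**Theorem 6.2 (Optimal Exponent).** *Assume OVC. Fix $a_1,a_2,a_3,\gamma,c>0$, and let $n_1=\lceil n^{a_1}\rceil$, $n_2=\lceil n^{a_2}\rceil$, $K=\lceil n^{a_3}\rceil$. No algorithm returns an $\varepsilon$-solution with probability at least $2/3$, for all inputs of these sizes and all $\varepsilon\in(0,1)$, in time $O(N^{1-\gamma}\varepsilon^{-c})$.*

In particular, the term $n_1n_2$ is necessary under OVC even when it is much larger than both the input and the output.

### 6.3 Dependence on the Accuracy

The next bound is unconditional and concerns the access model of Algorithm 1.

**Theorem 6.3 (Optimal Number of Samples).** *Let $n_1=n_2=K=n=2^k-1$, and suppose that $\varepsilon\le1/40$ and $\log(n/\varepsilon)\le n/21$. Suppose an algorithm sees only $t$ independent samples from each of $p_1,p_2$, and returns an $\varepsilon$-supergradient with probability at least $2/3$ for every admissible $p$. Then*
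$$t=\Omega\!\left(\frac N{\varepsilon^2\log^2(n/\varepsilon)}\right).$$

In this regime, the running time of Algorithm 1 is within logarithmic factors of the time needed to read enough data. With full access to the tables, high precision meets a different obstacle.

**Theorem 6.4 (High Precision Detects Triangles).** *Let $c\ge2$ and $\gamma\ge0$. Suppose $H^*$ can be approximated to any error $\varepsilon$, with probability at least $2/3$, in time $O(n^c\varepsilon^{-\gamma})$ whenever $n_1,n_2,K\le n$. Then triangles in $n$-vertex graphs can be detected with bounded error in time $O(n^{c+9\gamma})$.*

A running time of $\tilde O(N)\,\mathrm{polylog}(1/\varepsilon)$ would therefore give triangle detection in time $n^{2+o(1)}$, which to our knowledge is open.

## 7 Discussion and Conclusion

For two discrete modalities, an additive approximation of the PID and its supergradient can be computed in time nearly linear in the total size of the three pairwise tables. Under OVC, no smaller exponent is possible with polynomial dependence on the accuracy. The computation is itself a form of Stage I training: it uses unpaired labeled data and returns heads that can initialize fusion.

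These results are asymptotic. We have not optimized constants, analyzed rounding errors or run experiments, and existing solvers may be preferable on small tables. Our solver does not return the optimal coupling. Theorem 6.2 uses the supergradient, and it remains open whether the value alone can be approximated in time $\tilde O((n_1+n_2)K)\,\mathrm{poly}(1/\varepsilon)$ when $K\ll\min(n_1,n_2)$.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.2

Gibbs' variational principle states that $\max_P\{H(P)+\langle P,v\rangle\}=\log\sum_ye^{v_y}$. Applying it conditionally on $(X_1,X_2)$ gives
$$\max_q\big\{H_q(Y\mid X_1,X_2)+\mathbb E_q[u_1(X_1,Y)+u_2(X_2,Y)]\big\}=F(u),\tag{2}$$
where $q$ ranges over all joint distributions.

Subtract $\langle p,u\rangle$ from the expression in braces. The result is continuous and concave in $q$ on a compact simplex, and affine in $u$. Its infimum over $u$ is $H_q(Y\mid X_1,X_2)$ for $q\in\Delta_p$, and $-\infty$ otherwise. Under these conditions the minimax theorem [19] permits exchanging maximum and infimum, which gives $H^*=\inf_uD(u)$.

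Grouping the distributions in (2) by their marginals gives $F(u)=\max_{p'}\{H^*(p')+\langle p',u\rangle\}$. The supergradient inequality is therefore equivalent to $F(u)\le H^*(p)+\langle p,u\rangle+\varepsilon$. ∎

### A.2 Proof of Lemma 3.3

Put $a_{iy}=e^{u_1(i,y)-F(u)}$ and $b_{jy}=e^{u_2(j,y)}$. The rows satisfy $\langle a_i,b_j\rangle\le1$, and
$$D(u)=-\langle p_1,\log a\rangle-\langle p_2,\log b\rangle.$$
Let $c$ maximize $\sum_y\log c_y$ over the convex hull of the rows $a_i$. The derivative in the direction $a_i-c$ is nonpositive, so $\sum_ya_{iy}/c_y\le K$ for every $i$. Since $c$ is a convex combination of the $a_i$, we also have $\langle c,b_j\rangle\le1$ for every $j$. Hence
$$A'_{iy}=\frac{a_{iy}}{Kc_y},\qquad B'_{jy}=c_yb_{jy}$$
have row sums at most $1$ and overlaps at most $1$. The two label marginals agree, so the terms $\log c_y$ cancel and $\ell(A',B')=D(u)$.

Set $A=(1-\eta)A'+\eta/K$ and $B=(1-\eta)B'+\eta/K$, entrywise. Property 1 is immediate. Expanding the overlap gives
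$$Z_{ij}(A,B)\le(1-\eta)^2+2\eta(1-\eta)+\eta^2=1.$$
The loss increases by at most $-2\log(1-\eta)\le3\eta$. ∎

## Appendix B: Proof of Theorem 4.1

Apply Lemma 3.3 to some $u$ with $D(u)\le H^*+\eta$. This gives fixed heads $A^\circ,B^\circ$ with loss $\ell^\circ\le H^*+4\eta$. Write
$$q^t_{ijy}=KW^t_{ij}A^t_{iy}B^t_{jy},\qquad z_t=\sum_{i,j,y}q^t_{ijy}=\langle W^t,Z^t\rangle,$$
$$\bar\ell=\frac1T\sum_t\ell(A^t,B^t),\qquad \bar z=\frac1T\sum_tz_t,\qquad z_{\max}=\max_{i,j}\frac1T\sum_tZ^t_{ij}.$$
For fixed $T$, all head entries lie in a deterministic compact subinterval of $(0,\infty)$, so these variables are bounded.

### B.1 The Heads

We prove that
$$\mathbb E\big[\bar\ell+(1-4\eta)\bar z-1\big]\le\ell^\circ+10\eta+\frac{N\log(1/\eta)}{\eta T}.\tag{3}$$

Consider the nonnegative potential
$$\Phi(A)=\frac K\eta\sum_{i,y}\Big(A_{iy}\log\frac{A_{iy}}{A^\circ_{iy}}-A_{iy}+A^\circ_{iy}\Big).$$
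The entries of $A^\circ$ are at least $\eta/K$ and its row sums are at most $1$. Hence $\Phi(A^1)\le n_1K\log(1/\eta)/\eta$. We bound the effect of each step.

*Inhibition.* Multiplying an entry $\alpha$, with comparator $\alpha^\circ$, by $1-2\eta$ changes $\Phi$ by
$$\frac{K\alpha}\eta\Big(-2\eta\log\frac\alpha{\alpha^\circ}+(1-2\eta)\log(1-2\eta)+2\eta\Big)\le-2K\alpha\log\frac\alpha{\alpha^\circ}+4\eta K\alpha .$$
Entry $(i,y)$ is selected with probability $\frac12\sum_jW^t_{ij}B^t_{jy}$. Conditionally on the past, the expected change is therefore at most
$$-\sum_{i,j,y}q^t_{ijy}\log\frac{A^t_{iy}}{A^\circ_{iy}}+2\eta z_t .$$

*Excitation.* Let $\alpha\le A^t_{x_1y_1}$ be the value of the selected entry just before excitation. Let $\psi_t=\log\frac{\alpha+\eta/K}{\alpha}$. By convexity, the change in $\Phi$ is at most the increment times the derivative at the new value. It is thus at most
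$$\log\frac{\alpha+\eta/K}{A^\circ_{x_1y_1}}\le\log\frac{A^t_{x_1y_1}}{A^\circ_{x_1y_1}}+\psi_t .$$
The first term on the right has conditional expectation $\langle p_1,\log(A^t/A^\circ)\rangle$.

*Normalization.* Suppose row $i$ has sum $s>2$, and scale it by $\lambda\in[1/s,1]$. By the log-sum inequality, the derivative of $\Phi$ in $\lambda$ is
$$\frac K\eta\sum_yA_{iy}\log\frac{\lambda A_{iy}}{A^\circ_{iy}}\ \ge\ \frac{Ks}\eta\log\frac{\lambda s}{\sum_yA^\circ_{iy}}\ \ge\ 0 .$$
Normalization therefore does not increase $\Phi$.

*The total of the $\psi_t$.* An individual $\psi_t$ can be large, but their sum is controlled on every sample path. The quantity $\Psi=\sum_{i,y}\log(KA_{iy})$ starts at $0$. By the arithmetic-geometric mean inequality, it is at most $n_1K\log2$ at the end.

An excitation raises $\Psi$ by $\psi_t$. An inhibition lowers it by $-\log(1-2\eta)\le3\eta$. Normalizing a row with sum $s$ lowers it by $K\log s\le K(s-1)$. That row has received at least $K(s-1)/\eta$ excitations since its previous normalization, or since the start. All normalizations together therefore lower $\Psi$ by at most $\eta T$. Hence
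$$\sum_t\psi_t\le n_1K\log2+4\eta T\le5\eta T .$$

*Summation.* Since $\Phi\ge0$, these estimates give
$$\mathbb E\sum_t\Big[\sum_{i,j,y}q^t_{ijy}\log\frac{A^t_{iy}}{A^\circ_{iy}}-\Big\langle p_1,\log\frac{A^t}{A^\circ}\Big\rangle-2\eta z_t\Big]\le\frac{n_1K\log(1/\eta)}\eta+5\eta T .$$
Add the corresponding inequality for $B$. The terms containing $p_1,p_2$ sum to $\ell(A^t,B^t)-\ell^\circ$. Using $\log x\ge1-1/x$, the terms containing $q^t$ sum to
$$\sum_{i,j,y}q^t_{ijy}\log\frac{A^t_{iy}B^t_{jy}}{A^\circ_{iy}B^\circ_{jy}}\ \ge\ z_t-\langle W^t,Z(A^\circ,B^\circ)\rangle\ \ge\ z_t-1 .$$
Dividing by $T$ proves (3).

### B.2 The Multipliers

We prove that
$$\mathbb E\,\bar z\ge(1-3\eta)\,\mathbb E\,z_{\max}-\frac{2N\log(n_1n_2)}{\eta T}.\tag{4}$$

For $h\sim\mathrm{Poisson}(\lambda)$,
$$\mathbb E(1+\eta)^h=e^{\eta\lambda},\qquad\mathbb E(1+\eta)^{-h}=e^{-\eta\lambda/(1+\eta)}.$$
We have $Z^t_{ij}\le4K\le2N$, and $e^x\le1+(1+2\eta)x$ for $0\le x\le2\eta$. Write $|w|=\sum_{i,j}w_{ij}$. By the first identity, the conditional expectation of $|w^{t+1}|/|w^t|$ is at most $1+\eta(1+2\eta)z_t/N$. Jensen's inequality gives
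$$\mathbb E\log|w^{T+1}|\le\log(n_1n_2)+\frac{\eta(1+2\eta)T}N\,\mathbb E\,\bar z .$$
By the second identity and successive conditioning, each variable
$$M_{ij}=\frac1{w^{T+1}_{ij}}\exp\Big(\frac\eta{(1+\eta)N}\sum_tZ^t_{ij}\Big)$$
has expectation $1$. Hence $\mathbb E\log\sum_{i,j}M_{ij}\le\log(n_1n_2)$. On every sample path,
$$\frac{\eta T}{(1+\eta)N}\,z_{\max}\le\log\sum_{i,j}M_{ij}+\log|w^{T+1}| .$$
Take expectations and use $\frac1{(1+\eta)(1+2\eta)}\ge1-3\eta$ to obtain (4).

### B.3 Accuracy

Substitute (4) into (3). By the choice of $T$, the two terms containing $1/T$ sum to at most $\eta$. Thus
$$\mathbb E\big[\bar\ell+(1-7\eta)z_{\max}-1\big]\le H^*+15\eta .\tag{5}$$
Convexity of the exponential gives $K\sum_ye^{\bar u_1(i,y)+\bar u_2(j,y)}\le\frac1T\sum_tZ^t_{ij}$. Together with Lemma 3.2, this yields
$$H^*\le D(\bar u)\le\bar\ell+\log z_{\max}.\tag{6}$$
For $z>0$ and $\eta\le1/40$,
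$$\log z\le(1-7\eta)z-1-\log(1-7\eta)\le(1-7\eta)z-1+9\eta .$$
Now (5) and (6) give $\mathbb ED(\bar u)\le H^*+24\eta$.

The same inequalities bound the overlaps. By (6), $\bar\ell\ge H^*-\log z_{\max}\ge H^*-z_{\max}/e$. Inserting this into (5) gives
$$\mathbb E\,z_{\max}\le\frac{1+15\eta}{1-7\eta-1/e}\le4 .\tag{7}$$

### B.4 Running Time

A binary tree of partial sums supports changing one weight, and sampling in proportion to the weights, in logarithmic time. Keep such a tree for $w$ and for every row and column of $A$ and $B$. Keep one more for the products $\alpha_y\beta_y$, where $\alpha_y=\sum_iA_{iy}$ and $\beta_y=\sum_jB_{jy}$. The trees use $O(N)$ memory, and changing one entry costs $O(\log N)$. This covers Steps 1–3.

A normalization costs $O(K\log N)$. It follows more than $K/\eta$ new excitations of its row, so all normalizations together cost $O(\eta T\log N)$.

Step 5 uses $A^t$ and $B^t$, so we execute it immediately after Step 1. Draw a Poisson number of points with mean
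$$\Lambda_t=\frac KN\sum_y\alpha_y\beta_y=\frac1N\sum_{i,j}Z^t_{ij}.$$
This takes $O(1+\Lambda_t)$ expected operations using exponential waiting times. For each point, draw $y$ in proportion to $\alpha_y\beta_y$. Then draw $i$ and $j$ independently, in proportion to $A_{iy}$ and $B_{jy}$, and multiply $w_{ij}$ by $1+\eta$.

The pair $(i,j)$ has probability proportional to $Z^t_{ij}$, so Poisson splitting gives exactly the required independent counts. By (7),
$$\mathbb E\sum_t\Lambda_t\le\frac{Tn_1n_2}N\,\mathbb E\,z_{\max}\le4T .$$

Finally, store for each head entry the time of its last change and the accumulated sum of its logarithms. Update these when the entry changes and once at the end. This produces $\bar u$ within the same bounds. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 5.1

*Evaluating a candidate.* Given $u$, let $C_{ij}=\sum_ye^{u_1(i,y)+u_2(j,y)}$. Column sums give $|C|=\sum_{i,j}C_{ij}$ in $O(N)$ operations. The procedure in Appendix B.4 samples from $P=C/|C|$ in $O(\log N)$ operations.

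Let $P_{\max}=\max_{i,j}P_{ij}\ge1/(n_1n_2)$. Draw $s$ samples. By Bernstein's inequality and a union bound, all empirical frequencies are within $\varepsilon P_{\max}/8$ of their means, except with probability at most
$$2n_1n_2\exp\Big(-\frac{\varepsilon^2s}{192\,n_1n_2}\Big).$$
On this event, the largest frequency estimates $P_{\max}$ to relative error $\varepsilon/8$. Since $F(u)=\log|C|+\log P_{\max}$, we obtain $D(u)$ to additive error $\varepsilon/4$. Failure probability $\delta'$ needs only $s=O(n_1n_2\varepsilon^{-2}\log(N/\delta'))$.

*Finding a candidate.* Run Algorithm 1 with $\eta=\varepsilon/200$, sampling from the input tables by partial-sum trees. Abort the run if it exceeds four times the bound on its expected cost. Since $D(\bar u)-H^*\ge0$, Markov's inequality shows that the run finishes with $D(\bar u)\le H^*+\varepsilon/2$ with probability at least $1-0.24-0.25>1/2$.

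Perform $k=\lceil\log_2(2/\delta)\rceil$ independent runs, and evaluate each output with $\delta'=\delta/(2k)$. Keep the candidate $u$ with the smallest estimate $\widehat H$. With probability at least $1-\delta$, some run succeeds and all evaluations are accurate. In that case
$$H^*-\varepsilon/4\le\widehat H\le H^*+3\varepsilon/4,\qquad D(u)\le\widehat H+\varepsilon/4\le H^*+\varepsilon .$$
By Lemma 3.2 this is an $\varepsilon$-solution. Adding the costs gives the stated bound, and (1) gives the PID terms. ∎

### C.2 Proof of Corollary 5.2

For $q\in\Delta_p$,
$$\mathcal L_q(f_0)=\mathbb E_q\log\sum_ye^{u_1(X_1,y)+u_2(X_2,y)}-\langle p,u\rangle\le D(u)\le H^*+\varepsilon .$$
By (1), $H^*=H(Y)-(R+U_1+U_2)$. Under a coupling that attains $H^*$, every predictor has loss at least $H^*$. Finally, under any $q\in\Delta_p$, a predictor that ignores modality $r$ has loss at least $H(Y\mid X_{3-r})=H^*+U_r$. ∎

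## Appendix D: Proofs for Section 6

### D.1 Proof of Lemma 6.1

Use labels $y=(k,s)\in[d]\times\{\pm1\}$, and give each modality an extra value $0$. Define $f_0=g_0=1$ and
$$f_i(k,s)=1+\frac{s\,\xi_{ik}}{2G},\qquad g_j(k,s)=1+\frac{s\,\zeta_{jk}}{2G}\qquad(i,j\ge1).$$
These functions are at least $1/2$ and have mean $1$. Put $P_{ij}(y)=f_i(y)g_j(y)/K$. This is a probability vector when $i=0$ or $j=0$. Otherwise,
$$\sum_yP_{ij}(y)=1+\kappa\langle\xi_i,\zeta_j\rangle .\tag{8}$$

Define $q_0$ by giving the pair $(0,0)$ mass $1/3$, each $(i,0)$ with $i\ge1$ mass $1/(3m_1)$, and each $(0,j)$ with $j\ge1$ mass $1/(3m_2)$. Given the pair, draw the label from $P_{ij}$. Let $p_1,p_2$ be the marginals of $q_0$, and let $h_0=H_{q_0}(Y\mid X_1,X_2)\le H^*$.

*Property 1.* Take $u_1(i,y)=\log f_i(y)$ and $u_2(j,y)=\log(g_j(y)/K)$. Then $-\langle p,u\rangle=h_0$. If there is no positive pair, (8) gives $F(u)=0$, so $H^*\le h_0$.

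*Property 2.* Add a constant to $u_1$ so that $-\langle p,u\rangle=h_0+\tau$. Since $D$ is unchanged, $F(u)\le0$. Each vector $\rho_{ij}(y)=e^{u_1(i,y)+u_2(j,y)}$ therefore has sum at most $1$. For pairs in the support of $q_0$, put
$$e_{ij}=\sum_yP_{ij}(y)\log\frac{P_{ij}(y)}{\rho_{ij}(y)}\ge0.$$
Their mean under $q_0$ is $-\langle p,u\rangle-h_0=\tau$, so
$$e_{00}+\frac1{m_1}\sum_{i\ge1}e_{i0}+\frac1{m_2}\sum_{j\ge1}e_{0j}=3\tau\le\theta .$$
Let $V_1=\{i\ge1:e_{i0}>\theta\}$ and $V_2=\{j\ge1:e_{0j}>\theta\}$. These sets have the stated sizes, and $e_{00}\le\theta$.

Suppose $e_{ij}\le\theta$. Complete $\rho_{ij}$ to a probability vector with an extra symbol. Pinsker's inequality gives $|\rho_{ij}(y)-P_{ij}(y)|\le\sqrt{2\theta}=\kappa/(16K)$. On the support of $q_0$ we have $P_{ij}(y)\ge1/(2K)$, so the relative error is at most $\kappa/8$.

For $i\in[m_1]\setminus V_1$ and $j\in[m_2]\setminus V_2$, it follows that
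$$\rho_{ij}(y)=\frac{\rho_{i0}(y)\rho_{0j}(y)}{\rho_{00}(y)}\ge(1-3\kappa/8)P_{ij}(y).$$
If $(i,j)$ were positive, its inner product would be at least $1$. By (8), we would have $\sum_y\rho_{ij}(y)\ge(1-3\kappa/8)(1+\kappa)>1$, a contradiction. ∎

### D.2 Proof of Theorem 6.2

If $a_3\ge\min(a_1,a_2)$, the output has $(n_1+n_2)K=\Omega(N)$ entries and the claim is immediate. Otherwise $N=\Theta(n_1n_2)$ and $(n_1+n_2)K=O(N^{1-\gamma'})$ for some $\gamma'>0$. Suppose the solver exists.

Consider lists of Boolean vectors $v_i$ and $v'_j$, of lengths $m_1=n_1-1$ and $m_2=n_2-1$ and dimension $O(\log^2n)$. Set $\xi_i=(1,v_i)$ and $\zeta_j=(1,-v'_j)$. The positive pairs are exactly the orthogonal pairs.

Apply Lemma 6.1 with $G=1$, so that $1/\theta=\mathrm{polylog}(n)$. Add labels of probability zero to reach the prescribed $K$. This leaves $H^*$ unchanged, and discarding these labels from a returned $u$ cannot increase $D(u)$.

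Call the solver with $\varepsilon=N^{-\gamma/(c+1)}$, which is at most $\theta/9$ for large $n$. Suppose its output is valid.

- If $\widehat H>h_0+\varepsilon$, then $H^*>h_0$, and an orthogonal pair exists by property 1.
- Otherwise $D(u)\le H^*+\varepsilon\le h_0+3\varepsilon$. Use property 2 with $\tau=3\varepsilon$, and test every pair that meets $V_1$ or $V_2$. This takes $\tilde O(\varepsilon N)$ operations.

If an invalid output makes the sets too large, stop and answer arbitrarily. We have decided the instance, with probability at least $2/3$, in time $O(N^{1-\gamma''})$ for some $\gamma''>0$.

Finally, take two lists of length $m$ and set $n=\lceil m^{1/(a_1+a_2)}\rceil$. Split the lists into blocks of lengths $m_1$ and $m_2$, padding with duplicates. Solve each of the $O(m^2/N)$ pairs of blocks by a majority of $O(\log m)$ runs. Since $N=\Theta(m)$, the total time is $\tilde O(m^{2-\gamma''})$, contradicting OVC. ∎

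### D.3 Proof of Theorem 6.3

*The instances.* Identify all three alphabets with $\mathbb F_2^k\setminus\{0\}$. Let $\mathcal C=\{(x,y):x\cdot y=1\}$, and let $\mu$ be uniform on $\mathcal C$. Every row and column contains $m=(n+1)/2$ cells of $\mathcal C$, and two distinct rows share $m/2$ labels. The hypotheses force $k\ge2$, so $m$ is even.

Pair the cells within each column, obtaining $J=nm/2$ pairs. For each pair $l$, draw an independent uniform sign $s_l$. Let $s:\mathcal C\to\{\pm1\}$ take the values $s_l$ and $-s_l$ on the two cells of that pair. With $\tau=24\varepsilon$, set
$$p_1=(1+\tau s)\mu,\qquad p_2=\mu .$$
These tables are admissible.

Take $u_1=s/3-\log m$ and $u_2=-s/3$ on $\mathcal C$, and let all other logits tend to $-\infty$. The sums defining $F$ tend to $1$ for equal rows, and to at most $e^{2/3}/2<1$ for distinct rows. Lemma 3.2 gives
$$H^*\le\log m-\tau/3.$$

*Success implies correlation with the signs.* Apply Lemma 3.3, with $\eta=\varepsilon$, to the algorithm's output. The resulting heads $A,B$ depend only on the samples and the internal randomness. Put $\Gamma=\mathbb E_\mu[s\log A]$. Since $Z_{xx}\le1$, Jensen's inequality in each row gives
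$$\ell(A,B)=-\mathbb E_\mu\log(KA_{xy}B_{xy})-\tau\Gamma\ge\log m-\tau\Gamma .$$
On success, $\ell(A,B)\le H^*+4\varepsilon$, so $\Gamma\ge1/3-4\varepsilon/\tau=1/6$. Therefore $\mathbb E\Gamma^2\ge1/54$.

*Few samples imply little correlation.* We can write $\Gamma=J^{-1}\sum_ls_la_l$, where the $a_l$ are determined by $A$ and $|a_l|\le L:=\log(n/\varepsilon)$. The likelihood factors over the pairs, so the signs remain independent given the data. Let $b_l$ be their posterior means.

Only the samples from $p_1$ depend on $s$, and $\mathrm{KL}(p_1\|\mu)\le\chi^2(p_1\|\mu)=\tau^2$. Pinsker's inequality and the independence of the signs give
$$\tfrac12\sum_l\mathbb Eb_l^2\le\sum_lI(s_l;\text{data})\le I(s;\text{data})\le t\tau^2 .$$
Given the data and the internal randomness, $\Gamma$ has variance at most $L^2/J$ and squared mean at most $L^2J^{-1}\sum_lb_l^2$. Hence
$$\frac1{54}\le\mathbb E\Gamma^2\le\frac{L^2(1+2t\tau^2)}J .$$
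The assumption $L\le n/21$ gives $J\ge n^2/4\ge108L^2$. Thus $t\ge J/(216L^2\tau^2)$, which proves the claim because $N=3n^2$. ∎

### D.4 Proof of Theorem 6.4

Let $E_i\in\{0,1\}^n$ be the adjacency vector of vertex $i$, and let $\mathbf e_i$ be the $i$-th unit vector. Set
$$\xi_i=(E_i,\mathbf e_i),\qquad\zeta_j=\big(E_j,-n(\mathbf 1-E_j)\big).$$
Then $\langle\xi_i,\zeta_j\rangle=\langle E_i,E_j\rangle-n(1-E_{ij})$. This is positive exactly when $ij$ is an edge of a triangle.

Apply Lemma 6.1 with $G=n$ and $d=2n$. All alphabets have size at most $4n$, and $\theta=\Theta(n^{-8})$. If there is no triangle, then $H^*=h_0$. If there is one, no $u$ can satisfy $D(u)\le h_0+\theta/(4n)$, because property 2 would make both $V_1$ and $V_2$ empty. Lemma 3.2 then gives $H^*\ge h_0+\theta/(4n)$.

Accuracy $\varepsilon=\theta/(10n)=\Theta(n^{-9})$ distinguishes the two cases, and the construction takes $O(n^2)$ operations. ∎
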